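# An Optimal Translation of Quantified Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantified Markov Logic Networks (QMLNs) can weight statistics such as *"the largest share of the population known by one person"*. They translate in polynomial time into ordinary Markov Logic Networks (MLNs), but the known translation turns $k$ variables into as many as $4k-2$ and introduces predicates of arity $2k$. We give a translation with the same guarantees that uses $k+1$ variables and arity $k$. We prove unconditionally that, with these guarantees, neither number can be lowered for any $k\ge2$. We also show that marginal inference is $\#\mathrm P_1$-hard for a fixed two-variable QMLN, answering a question raised when QMLNs were introduced.

## 1 Introduction

Markov Logic Networks (Richardson and Domingos 2006) describe distributions over relational structures by weighted first-order formulas. Two parameters govern the cost of reasoning with them. The arity of the predicates determines how many random variables the ground network has, and the number of logical variables determines how many factors it has.

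Gutiérrez-Basulto, Jung and Kuželka (2018), henceforth GJK, added a statistical quantifier $\forall^*$ that averages over the domain. It can be interleaved with $\exists$ and $\forall$, which maximize and minimize. For instance,
$$\exists x\,\forall^*y:\mathsf{knows}(x,y)$$
measures the maximum out-degree of a social network, relative to its size. Their main result translates QMLNs into MLNs in polynomial time, preserving maximum a posteriori (MAP) and marginal inference.

That translation compares cardinalities through injections between sets of tuples. For a prefix of $k$ quantifiers, this takes predicates of arity up to $2k$ and constraints with up to $4k-2$ variables. GJK identify the growth in arity as an obstacle to practical use. They also ask whether two-variable QMLNs are *domain liftable*, that is, admit inference in time polynomial in the domain size.

**Objective and Contributions.** We determine how much has to be added to eliminate statistical quantifiers.

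1. We give a polynomial-time translation with $k+1$ variables and auxiliary arity $k$ (Theorem 3). Over $n$ elements, the number of auxiliary random variables drops from order $n^{2k}$ to order $n^k$.
2. For marginal inference, the extra variable is necessary for *every* prefix that ends in $\forall^*$ and contains a classical quantifier. In the worst case it is also necessary for MAP translations, and negative or complex weights do not remove it (Theorem 6).
3. For the same prefixes, translations with GJK's guarantee need arity $k$, however many variables they use (Theorem 7).
4. Two-variable QMLNs are not domain liftable unless $\#\mathrm P_1\subseteq\mathrm{FP}$ (Theorem 10).

**Outline of the Paper.** Section 2 fixes notation. Section 3 presents the translation, and Section 4 the matching lower bounds. Section 5 treats two variables. Sections 6 and 7 discuss related work and remaining questions.

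## 2 Background and Notation

**First-Order Logic (FOL).** We use function-free FOL with equality and a fixed finite set $\mathbf C$ of constants. Domains $\Delta\supseteq\mathbf C$ are finite, and $n=|\Delta|$. A *world* is a set of ground atoms. A formula *has $k$ variables* if at most $k$ variable names occur in it; names may be requantified. A network has $k$ variables if each of its formulas does.

**Markov Logic Networks.** An MLN $\Psi$ consists of hard FOL sentences and soft pairs $(\psi,w)$ with $w\in\mathbb R$. A world $\omega$ has weight $0$ if it violates a hard sentence. Otherwise its weight is $\exp(\sum_{(\psi,w)}wN(\psi,\omega))$, where $N(\psi,\omega)$ counts the true groundings of $\psi$. Normalizing gives a distribution $p_\Psi$. We only consider domains over which the hard sentences are satisfiable.

**Quantified MLNs.** A *quantified sentence* has the form
$$\alpha=Q_1x_1\dots Q_mx_m:\varphi(x_1,\dots,x_m),$$
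where $Q_j\in\{\forall^*,\exists,\forall\}$ and $\varphi$ is an FOL formula with exactly the displayed free variables. We move trailing classical quantifiers into $\varphi$, so that $m=0$ or $Q_m=\forall^*$, and call $m$ the *depth*. The sentence and its prefix are *mixed* if some $Q_j$ is classical. In that case $m\ge2$.

Given $\omega$, define $v_j:\Delta^j\to\mathbb N$ as follows. Let $v_m(\mathbf a)\in\{0,1\}$ be the truth value of $\varphi(\mathbf a)$. Let $v_{j-1}(\mathbf a)$ be the sum, maximum or minimum of $v_j(\mathbf a,b)$ over $b\in\Delta$, according as $Q_j$ is $\forall^*$, $\exists$ or $\forall$. If $\alpha$ has $s$ statistical quantifiers, its *statistic* is
$$Q_\omega(\alpha)=v_0/n^s\in[0,1].$$

A QMLN $\Phi$ consists of hard FOL sentences and soft pairs $(\alpha,w)$. Its distribution $p_\Phi$ is defined as for MLNs, with $Q_\omega(\alpha)$ in place of $N(\psi,\omega)$. GJK also allow infinite weights, which by definition stand for hard FOL sentences with the same variables.

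**Representations.** Let $\Psi$ use the predicates of $\Phi$ and some *auxiliary* ones. An *extension* of a world $\omega$ additionally interprets the auxiliary predicates.

**Definition 1.** Over a given domain, $\Psi$ is

- a *MARG-representation* of $\Phi$ if $p_\Phi(\omega)$ is the sum of $p_\Psi(\omega')$ over the extensions $\omega'$ of $\omega$;
- a *MAP-representation* if $p_\Phi(\omega)$ is proportional to the maximum of these probabilities;
- an *even representation* if, for some $K$, every $\omega$ of positive probability has exactly $K$ extensions of positive probability, each of probability $p_\Phi(\omega)/K$.

An even representation has both other properties. It therefore preserves the probability of every sentence over the original vocabulary, and its most probable worlds restrict to exactly those of $\Phi$. GJK's two translations provide a MAP-representation and an even representation, respectively. As in their work, soft weights are rescaled by powers of $n$.

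## 3 A Translation for MAP and Marginal Inference

**Overview.** Hard sentences are kept. A soft sentence that is not mixed becomes $(\varphi,w/n^m)$. For each mixed pair $(\alpha,w)$ of depth $m$, we use fresh predicates to compute the numbers $v_j$ in binary. As in GJK, we then select one optimal element for each classical quantifier, breaking ties by a single linear order.

The delicate step is the innermost sum. Storing all its partial sums would need arity $m+1$. We instead use a counter that stores only a constant number of bits per summand, for fixed $m$.

**Order and Positions.** Add one binary predicate $<$, shared by all sentences, and the three-variable axioms of a strict linear order. Given this order, identify $\Delta$ with $\{1,\dots,n\}$.

Put $L=mn$ and call $1,\dots,L$ *positions*. Position $(c-1)n+a$ is represented by element $a$ in copy $c\in\{1,\dots,m\}$. The variables $p,q,i$ range over positions. A predicate with $t$ position arguments abbreviates $m^t$ predicates of the same arity over $\Delta$. A quantifier over positions abbreviates a disjunction or conjunction of $m$ ordinary quantifiers. These abbreviations change neither arities nor numbers of variables.

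For both elements and positions, define unary predicates $\mathit{First},\mathit{Last}$ and a binary predicate $\mathit{Succ}$ from the order, using three variables. We write $P(\dots,z-1,\dots)$ for a fresh predicate defined by
$$\exists z'\,(\mathit{Succ}(z',z)\wedge P(\dots,z',\dots)).$$
It has the arity of $P$, is false for $z=1$, and its definition uses one variable more than that arity. Such shifts can be iterated.

All equivalences below are universally closed and added as hard constraints. First, add
$$\begin{aligned}
\mathit{Half}(p,q)&\Leftrightarrow\big(\mathit{First}(q)\wedge(\mathit{First}(p-1)\vee\mathit{First}(p-2))\big)\vee\mathit{Half}(p-2,q-1),\\
\mathit{Lev}(i,q)&\Leftrightarrow(\mathit{First}(i)\wedge\mathit{Last}(q))\vee\exists p\,(\mathit{Lev}(i-1,p)\wedge\mathit{Half}(p,q)),\\
\mathit{End}(q)&\Leftrightarrow\exists i\,\mathit{Lev}(i,q).
\end{aligned}$$
By induction on $q$, $\mathit{Half}(p,q)$ holds iff $q=\lfloor p/2\rfloor$. By induction on $i$, $\mathit{Lev}(i,q)$ holds iff $q=e_i:=\lfloor L/2^{i-1}\rfloor$. The *segments* $I_i=\{e_{i+1}+1,\dots,e_i\}$ partition the positions, and $\mathit{End}$ marks their last members.

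**The Innermost Sum.** Let $\mathbf x=(x_1,\dots,x_{m-1})$. Define $\mathit{In}(\mathbf x,p)$ to be $\varphi(\mathbf x,x_m)$ if $p$ is the element $x_m$ of the last copy, and false on all other copies. Since $m\ge2$, the last copy lies within $I_1$. Writing $\oplus$ for exclusive or, add
$$\begin{aligned}
\mathit{Tok}(\mathbf x,p)&\Leftrightarrow\mathit{In}(\mathbf x,p)\vee\exists q\,(\mathit{Half}(q,p)\wedge\mathit{Tok}(\mathbf x,q)\wedge\neg\mathit{Odd}(\mathbf x,q)),\\
\mathit{Odd}(\mathbf x,p)&\Leftrightarrow\mathit{Tok}(\mathbf x,p)\oplus(\mathit{Odd}(\mathbf x,p-1)\wedge\neg\mathit{End}(p-1)),\\
V_{m-1}(\mathbf x,i)&\Leftrightarrow\exists q\,(\mathit{Lev}(i,q)\wedge\mathit{Odd}(\mathbf x,q)).
\end{aligned}$$
Intuitively, each true grounding places a token in $I_1$, and every second token of a segment sends a token to the next segment.

**Lemma 1.** *Given $\omega$ and $<$, these constraints have exactly one solution. In it, $V_{m-1}(\mathbf a,i)$ is the $i$-th least significant bit of $v_{m-1}(\mathbf a)$.*

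*Proof.* Fix $\mathbf a$. Process $I_1,I_2,\dots$ in turn, each in increasing order. If $p\in I_i$, then $2p>e_i$, so the definition of $\mathit{Tok}$ at $p$ depends only on earlier segments. The definition of $\mathit{Odd}$ at $p$ depends on $p-1$ only if $p-1\in I_i$. The recursion is thus well founded and has exactly one solution. In it, $\mathit{Odd}$ records the parity of the number of tokens in the current segment up to $p$.

Let $t_i$ be the number of tokens in $I_i$. The second, fourth, and subsequent even-numbered tokens have positions $q$ with $e_{i+1}+2\le q\le e_i$. Hence $\lfloor q/2\rfloor\in I_{i+1}$. Any two of these positions differ by at least $2$, so their images are distinct. Therefore $t_1=v_{m-1}(\mathbf a)$ and $t_{i+1}=\lfloor t_i/2\rfloor$. Finally, $V_{m-1}(\mathbf a,i)$ holds iff $t_i$ is odd. ∎

**The Remaining Quantifiers.** For $j=m-1,\dots,1$, write $\mathbf x=(x_1,\dots,x_{j-1})$ and $y=x_j$. Suppose $V_j(\mathbf x,y,\cdot)$ encodes $v_j(\mathbf x,y)$ in binary. All numbers involved are at most $n^m<2^L$, so $L$ bits suffice. We use fresh predicates $T,C,\mathit{New}$ for each $j$, and write $\operatorname{maj}$ for the majority of three truth values.

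If $Q_j=\forall^*$, add
$$\begin{aligned}
C(\mathbf x,y,i)&\Leftrightarrow\operatorname{maj}\big(T(\mathbf x,y-1,i),V_j(\mathbf x,y,i),C(\mathbf x,y,i-1)\big),\\
T(\mathbf x,y,i)&\Leftrightarrow T(\mathbf x,y-1,i)\oplus V_j(\mathbf x,y,i)\oplus C(\mathbf x,y,i-1).
\end{aligned}$$
If $Q_j=\exists$, add
$$\begin{aligned}
C(\mathbf x,y,i)&\Leftrightarrow\operatorname{maj}\big(\neg T(\mathbf x,y-1,i),V_j(\mathbf x,y,i),C(\mathbf x,y,i-1)\big),\\
\mathit{New}(\mathbf x,y)&\Leftrightarrow\mathit{First}(y)\vee\exists i\,(\mathit{Last}(i)\wedge C(\mathbf x,y,i)),\\
T(\mathbf x,y,i)&\Leftrightarrow(\mathit{New}(\mathbf x,y)\wedge V_j(\mathbf x,y,i))\vee(\neg\mathit{New}(\mathbf x,y)\wedge T(\mathbf x,y-1,i)),\\
\mathit{Sel}_j(\mathbf x,y)&\Leftrightarrow\mathit{New}(\mathbf x,y)\wedge\neg\exists z\,(y<z\wedge\mathit{New}(\mathbf x,z)).
\end{aligned}$$
If $Q_j=\forall$, use the same four constraints, but negate $V_j$ instead of $T$ in the first. In all cases, add
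$$V_{j-1}(\mathbf x,i)\Leftrightarrow\exists y\,(\mathit{Last}(y)\wedge T(\mathbf x,y,i)).$$
Finally, replace $(\alpha,w)$ by $(\psi_\alpha,w/n^s)$, where
$$\psi_\alpha=\varphi(x_1,\dots,x_m)\wedge\bigwedge_{j:\,Q_j\ne\forall^*}\mathit{Sel}_j(x_1,\dots,x_j).$$

**Correctness.**

**Lemma 2.** *Given $\omega$ and $<$, exactly one extension $\omega'$ satisfies the added constraints, and $N(\psi_\alpha,\omega')=n^sQ_\omega(\alpha)$.*

*Proof.* Start from Lemma 1 and proceed downwards in $j$. At each level, the constraints are a recursion on $y$ and, within it, on $i$. They therefore have exactly one solution.

We claim that $T(\mathbf x,y,\cdot)$ encodes the sum, maximum or minimum of $v_j(\mathbf x,b)$ over $b\le y$. For $\forall^*$, the constraints describe binary addition with carry $C$. For $\exists$, induction on $i$ shows that $C(\mathbf x,y,i)$ holds iff the lowest $i$ bits of the current value exceed those of the previous maximum. Thus $\mathit{New}$ marks the first element and all strict improvements, and $T$ is updated correctly. Moreover, $\mathit{Sel}_j$ marks exactly the least maximizer. The case of $\forall$ is symmetric. Hence $V_{j-1}$ encodes $v_{j-1}$.

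For $\mathbf a\in\Delta^j$, count its completions to an $m$-tuple that satisfy $\varphi$ and all $\mathit{Sel}_l$ with $l>j$. This count is $v_j(\mathbf a)$, by downward induction: a statistical level adds up all branches, and a classical level keeps exactly one optimal branch. Taking $j=0$ finishes the proof. ∎

For a mixed sentence of depth $m$, every new predicate has arity at most $m$. The definition of $\mathit{In}$ uses the variables of $\alpha$. The counter uses $m+1$ variables, level $j$ uses $j+2\le m+1$, and the order and position predicates use $3\le m+1$. There are $O(m)$ definitions, each with at most three position variables, so expanding the abbreviations takes polynomial time.

By Lemma 2, each world satisfying the hard sentences of $\Phi$ has one admissible extension per linear order, and that extension has the same weight. We have proved the following.

**Theorem 3.** *Let $\Phi$ be a QMLN with $k$ variables whose mixed soft sentences have depth at most $m$, where $2\le m\le k$. One can construct in polynomial time an MLN with*
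$$\max(k,m+1)\le k+1\ \text{ variables}\qquad\text{and}\qquad\text{auxiliary arity at most } m\le k$$
*that evenly represents $\Phi$, with $K=n!$. Its formulas do not depend on the domain.*

## 4 On the Optimality of the Translation

Fix a mixed prefix $\pi=Q_1\dots Q_m$, a weight $w\ne0$ and an $m$-ary predicate $R$. We prove lower bounds for the $m$-variable QMLN
$$\Phi_{\pi,w}=\{(Q_1x_1\dots Q_mx_m:R(x_1,\dots,x_m),\ w)\}.$$
Throughout this section $n$ is sufficiently large, and implicit constants may depend on $\pi$, $w$ and $\mathbf C$.

### 4.1 Initial Observations

Choose disjoint sets $A_1,\dots,A_m\subseteq\Delta\setminus\mathbf C$ of a common even size $u=\Theta(n)$. Call $R(\mathbf a)$ *free* if $\mathbf a\in A_1\times\dots\times A_m$. For any other $\mathbf a$, take the least $j$ with $a_j\notin A_j$, and fix $R(\mathbf a)$ to true iff $Q_j=\forall$.

The fixed branches have value zero under a sum or maximum, and the largest possible value under a minimum. They can thus be ignored. Consequently $v_0$ is the output $F$ of a complete $u$-ary tree of sums, maxima and minima whose leaves are the free atoms. Put $\lambda=e^{w/n^s}$. As a function of the free atoms, the weight of a world is
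$$f=\lambda^F:\{0,1\}^{u^m}\to[e^{-|w|},e^{|w|}].$$

Let $\chi$ be $+1$ on inputs with an even number of ones and $-1$ otherwise. Expectations refer to uniform inputs unless stated otherwise.

**Lemma 4.** $|\mathbb E[\chi f]|\ge\exp(-O(n^{m-1}\log n))$.

*Proof.* Consider a node at depth $j\le m-1$. Let $F_j$ be its value and $\chi_j$ the parity sign of the leaves below it. Define
$$\mu_j(z)=\mathbb E[\chi_j\mathbb 1(F_j=z)],\qquad \nu_j(z)=\sum_{z'\le z}\mu_j(z'),\qquad G_j(X)=\sum_z\mu_j(z)X^z.$$
We must bound $|G_0(\lambda)|$ from below. Let $\varepsilon_j=\max_z|\mu_j(z)|$ and $r=n^s+1$. Since $0\le F_j\le n^s$ and $\mathbb E\chi_j=0$, the function $\nu_j$ vanishes outside $[0,n^s]$. Moreover,
$$\varepsilon_j/2\le\max_z|\nu_j(z)|\le r\varepsilon_j,\qquad G_j(X)=(1-X)\sum_z\nu_j(z)X^z.\tag{1}$$

The children of a node are independent, so
$$\begin{aligned}
G_{j-1}&=G_j^u&&\text{if }Q_j=\forall^*,\\
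\nu_{j-1}(z)&=\nu_j(z)^u&&\text{if }Q_j=\exists,\\
\nu_{j-1}(z)&=-\nu_j(z)^u&&\text{if }Q_j=\forall.
\end{aligned}\tag{2}$$
The last line uses $\mathbb E[\chi_j\mathbb 1(F_j>z)]=-\nu_j(z)$ and that $u$ is even.

In all three cases,
$$\varepsilon_{j-1}\ge(\varepsilon_j/2)^u/r.$$
For classical quantifiers this follows from (1) and (2). For $\forall^*$, Parseval's identity gives a point $X$ on the unit circle with $|G_j(X)|\ge\varepsilon_j$, and then $r\varepsilon_{j-1}\ge|G_{j-1}(X)|\ge\varepsilon_j^u$.

As $Q_m=\forall^*$, the value $F_{m-1}$ determines $\chi_{m-1}$, so $\varepsilon_{m-1}\ge1/r$. By downward induction,
$$\varepsilon_j\ge\exp(-O(u^{m-1-j}\log n)).$$

Let $Q_h$ be the first classical quantifier. By (2), the nonzero values of $\nu_{h-1}$ all have the same sign. No cancellation occurs in (1) at $X=\lambda$, and therefore
$$|G_{h-1}(\lambda)|\ge|1-\lambda|\,e^{-|w|}(\varepsilon_h/2)^u\ge\exp(-O(u^{m-h}\log n)).$$
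All earlier quantifiers are statistical, so $G_0=G_{h-1}^{\,u^{h-1}}$. The claim follows. ∎

### 4.2 The Number of Variables

The *size* of an MLN is its total number of subformula occurrences. A *product function* on a Boolean cube has the form $g(\mathbf z)=\prod_i g_i(z_i)$. It is *nonnegative* if all its factors are.

We also consider *complex MLNs*, in which the factor $e^{w'}$ of a soft pair $(\psi,w')$ may be any complex number. Such a network represents $\Phi$ if the total weight of the extensions of $\omega$ is a fixed nonzero multiple of $p_\Phi(\omega)$.

**Lemma 5.** *Let $\Psi$ have $m$ variables and size $S$.*

1. *If $\Psi$ is a MARG-representation of $\Phi_{\pi,w}$, then $f$ is a sum of $\exp(O(Sn^{m-1}\log n))$ nonnegative product functions.*
2. *If $\Psi$ is a MAP-representation, then $f$ is the pointwise maximum of that many nonnegative product functions.*
3. *If $\Psi$ is a complex representation, then $f$ is a sum of $\exp(O(Sn^{m-1}))$ complex product functions.*

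*Proof.* Write $\forall$ as $\neg\exists\neg$. An *instance* is a subformula together with an assignment to its free variables. It is *large* if it has $m$ free variables and these receive $m$ distinct elements outside $\mathbf C$. Otherwise it is *small*. There are $O(Sn^{m-1})$ small instances.

The *support* of a ground atom is the set of its arguments outside $\mathbf C$. Every instance of a formula $\exists x\,\psi$ is small, because only $m$ variables are available. Hence each large instance is a Boolean combination of small instances and of atoms with one common support.

Fix an enumeration of $\Delta$. The *profile* of a world $\omega'$ records the truth value of every small instance, and the first witness of every true existential instance. There are at most $(n+1)^{O(Sn^{m-1})}$ profiles.

Fix a profile $P$. Define the *$P$-value* of an instance in an arbitrary world $\omega'$ by reading small instances from $P$, reading large atomic instances from $\omega'$, and evaluating the remaining connectives. The world $\omega'$ has profile $P$ iff the following conditions hold.

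- Every small atomic instance has its recorded value in $\omega'$.
- The recorded values of small instances respect the Boolean connectives.
- If $\exists x\,\psi$ is recorded as false, all $\psi[x/a]$ have $P$-value false.
- If it is recorded as true with witness $b$, then $\psi[x/b]$ has $P$-value true, and $\psi[x/a]$ has $P$-value false for all earlier $a$.

Necessity is immediate. For sufficiency, induction on formulas shows that $P$-values are the actual truth values.

Each $P$-value depends only on atoms of a single support. On worlds of profile $P$, the hard sentences and the groundings of soft formulas can also be evaluated by their $P$-values. Thus
$$\mathbb 1(\omega'\text{ has profile }P)\cdot\operatorname{weight}(\omega')$$
is a product of nonnegative factors, one for each support. Summing or maximizing over the auxiliary atoms preserves this form. Distinct free atoms have distinct supports, so fixing the other $R$-atoms leaves a nonnegative product function. Summing or maximizing over $P$ proves Points 1 and 2.

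For Point 3, omit the witnesses from profiles. If $b_a\in\{0,1\}$ is the $P$-value of $\psi[x/a]$, the indicator of the condition for $\exists x\,\psi$ is now $\prod_a(1-b_a)$ or $1-\prod_a(1-b_a)$. Multiplying out gives $\exp(O(Sn^{m-1}))$ terms for each of $\exp(O(Sn^{m-1}))$ profiles. Each term factors over supports as before. ∎

**Theorem 6.** *Let $\Psi$ have $m$ variables and size $S$. Its formulas, auxiliary predicates and weights may depend arbitrarily on $n$.*

1. *For every mixed $\pi$ and $w\ne0$, if $\Psi$ is a MARG-representation of $\Phi_{\pi,w}$, then $S=\Omega(n/\log n)$.*
2. *For $\pi=\exists^{m-1}\forall^*$ and $w<0$, the same bound holds for MAP-representations.*
3. *For $\pi=\exists^{m-1}\forall^*$ and rational $w\ne0$, complex representations require $S=\Omega(\log n)$.*

*In each case, no fixed finite set of $m$-variable formulas works for infinitely many $n$.*

*Proof.* For Point 1, write $f$ as a sum of $M$ nonnegative product functions. Each summand $g$ satisfies $g\le f$, and hence
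$$\Big|\sum_{\mathbf z}\chi(\mathbf z)g(\mathbf z)\Big|=\prod_i|g_i(0)-g_i(1)|\le\prod_i\max(g_i(0),g_i(1))=\max g\le e^{|w|}.$$
By Lemma 4,
$$M\ge e^{-|w|}\,2^{u^m}\,|\mathbb E[\chi f]|\ge\exp(\Omega(n^m)).$$
Lemma 5 now gives the claim.

In Points 2 and 3, the free atoms form $\rho=u^{m-1}$ rows of length $u$, and $F$ is the largest row sum.

For Point 2, call an input *balanced* if all row sums are $u/2$. There are $\binom u{u/2}^{\rho}=\exp(\Omega(n^m))$ balanced inputs. By Lemma 5, it suffices to show that a nonnegative product function $g\le f$ agrees with $f$ on at most one of them.

Suppose it agrees on two. Form a random input $\mathbf y$ by taking each coordinate independently from either of the two, with equal probability. The product form gives $\mathbb E\ln g(\mathbf y)=(u/2)\ln\lambda$. The row sums of $\mathbf y$ are independent with mean $u/2$, and at least one is not constant. With positive probability that row has sum below $u/2$ while another has sum at least $u/2$. Since $F$ always dominates the former row sum, $\mathbb EF(\mathbf y)>u/2$. As $\lambda<1$, we obtain $\mathbb E\ln f(\mathbf y)<\mathbb E\ln g(\mathbf y)$, contradicting $g\le f$.

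For Point 3, split every row into halves of length $t=u/2$. View $f$ as a matrix indexed by assignments to the left halves and to the right halves. Product functions have rank at most one.

Choose $\mathcal A\subseteq\{0,\dots,t\}^\rho$ with constant coordinate sum and $|\mathcal A|\ge(t+1)^\rho/(t\rho+1)$. For $\mathbf a,\mathbf b\in\mathcal A$, put $a_i$ ones in the left half of row $i$ and $t-b_i$ ones in its right half. Then $F=t+\max_i(a_i-b_i)$. This equals $t$ if $\mathbf a=\mathbf b$ and exceeds $t$ otherwise.

After dividing this submatrix by $\lambda^t$, its determinant is an integer polynomial in $\lambda$ with constant term $1$. It is nonzero because $\lambda=e^{w/n}$ is transcendental. Thus $f$ has rank at least $|\mathcal A|=\exp(\Omega(n^{m-1}\log n))$, and Lemma 5 gives $S=\Omega(\log n)$. ∎

### 4.3 The Arity of Auxiliary Predicates

The *spread* of a distribution is the natural logarithm of the ratio between its largest and smallest positive probabilities. An even representation of $\Phi_{\pi,w}$ has spread at most $|w|$.

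We use Håstad's (2014) theorem: for fixed $d$, a depth-$d$ Boolean circuit of unbounded fan-in and size $S$ on $N$ inputs has correlation at most $2^{-\Omega(N/(\log S)^{d-1})}$ with parity.

**Theorem 7.** *Fix hard and soft formulas, with any number of variables, whose auxiliary predicates have arity less than $m$. There is a constant $d$ such that every choice of real weights making them a MARG-representation of $\Phi_{\pi,w}$ over $n$ elements has spread $\Omega(n^m/\log^dn)$. In particular, they yield even representations for only finitely many $n$.*

*Proof.* Implicit constants may now also depend on the formulas. Let $B$ be the spread; we may assume $B\le n^m$. Call a world $\omega'$ *valid* if it satisfies the hard sentences. For valid worlds put
$$E(\omega')=\ln(p_\Psi(\omega')/p_{\min})\in[0,B],$$
where $p_{\min}$ is the smallest positive probability.

We first express $E$ with small coefficients. It is a linear function of the integer vector
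$$\mathbf c(\omega')=(1,N(\psi_1,\omega'),\dots,N(\psi_l,\omega')),$$
where $\psi_1,\dots,\psi_l$ are the soft formulas. Among the vectors of valid worlds, choose a basis of their span, and choose coordinates on which this basis forms a nonsingular square matrix. Solve for a linear function of these coordinates that agrees with $E$ on the basis. It then agrees with $E$ on all valid worlds. The matrix has constant dimension and integer entries bounded by $n^{O(1)}$, so Cramer's rule bounds the coefficients by $n^{O(1)}$.

Thus, on valid worlds, $E$ is a linear combination of $1$ and of indicators of groundings of soft formulas, with absolute coefficient sum $n^{O(1)}$.

Let $\mathbf h$ range over the $2^{O(n^{m-1})}$ interpretations of the auxiliary predicates, and let $H(\mathbf z,\mathbf h)$ indicate validity. For some $\gamma>0$,
$$f(\mathbf z)=\gamma\sum_{\mathbf h}H(\mathbf z,\mathbf h)\,e^{E(\mathbf z,\mathbf h)}.$$
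The sum is at least $1$, so $\gamma\le e^{|w|}$.

Put $D=\lceil e^2B+cn^{m-1}\ln n\rceil$ for a constant $c$. Obtain $\tilde f$ by replacing $e^E$ with $\sum_{j<D}E^j/j!$. The error for each valid world is at most
$$e^BB^D/D!\le e^B(eB/D)^D\le e^{-D/2}.$$
For sufficiently large $c$, Lemma 4 therefore gives
$$|\mathbb E[\chi\tilde f]|\ge\exp(-O(n^{m-1}\log n)).\tag{3}$$

Expand the powers of $E$. This writes $\tilde f$ as a linear combination of Boolean functions with absolute coefficient sum $\exp(O(D\log n))$. Each function is, for a fixed $\mathbf h$, a conjunction of the hard sentences and some groundings of soft formulas. There are only polynomially many distinct groundings, so each function has a polynomial-size circuit of some fixed depth $d$. By Håstad's theorem,
$$|\mathbb E[\chi\tilde f]|\le\exp\big(O(D\log n)-\Omega(n^m/\log^{d-1}n)\big).$$
Comparison with (3) yields $D=\Omega(n^m/\log^dn)$. The same bound follows for $B$. ∎

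## 5 On QMLNs with Two Variables

Theorem 6 excludes a two-variable representation, but leaves room for other lifted algorithms. We now exclude these under a standard assumption. Recall that $\#\mathrm P_1$ consists of the $\#\mathrm P$ functions with unary input. Hardness refers to polynomial-time Turing reductions.

Kuang et al. (2025, Theorem 3.5) give a two-variable sentence $\theta$, over unary and binary predicates, whose weighted model counting problem is $\#\mathrm P_1$-hard when two predicates $L_1,L_2$ are required to be reflexive linear orders. The *census* of $\theta$ for $d$ lists how many such models on $\{1,\dots,d\}$ there are for each vector of predicate cardinalities. It has polynomial size and determines every weighted count, so computing it is $\#\mathrm P_1$-hard.

**The Network.** A *tournament* here has all loops and exactly one arc between any two distinct elements. Take fresh predicates $A$ (unary) and $L_i',D_i$ (binary, $i=1,2$). The hard sentences of $\Phi$ state the following, using two variables.

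- All predicates of $\theta$ hold only of elements of $A$. If $A$ is nonempty, then $\theta$ holds relativized to $A$.
- $L_i$ and $L_i'$ are tournaments on $A$ and contain no other pairs.
- $D_i\subseteq A\times(\Delta\setminus A)$.

For $T\in\{L_i,L_i'\}$, let
$$\varphi_T(x,y)=T(x,y)\vee(\neg A(y)\wedge\neg D_i(x,y)).$$
The soft sentences $\alpha_1,\dots,\alpha_r$ are:

- $\exists x\forall^*y:\varphi_T$ and $\forall x\forall^*y:\varphi_T$, for each of the four tournaments $T$;
- the purely statistical sentences measuring the cardinalities of $A$, of each $L_i\setminus L_i'$, and of each predicate of $\theta$.

Sentence $\alpha_j$ has weight $\frac12\ln p_j$, where $p_j$ is the $j$-th prime.

For $\mathbf c\in\{0,\dots,n^2\}^r$, let $z_{\mathbf c}$ count the worlds that satisfy the hard sentences and have $n^2Q_\omega(\alpha_j)=c_j$ for all $j$. We call this table the *histogram*.

**Lemma 8.** *The census for $d$ is computable in polynomial time from the histogram for $n=2d$.*

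*Proof.* Consider worlds with $|A|=d$. If $a\notin A$, exactly $d$ elements $b$ satisfy $\varphi_T(a,b)$. If $a\in A$, their number is $\deg_T(a)+d-\deg_{D_i}(a)$, where $\deg$ denotes out-degree. Hence all eight mixed statistics equal $1/2$ iff
$$\deg_{L_i}(a)=\deg_{L_i'}(a)=\deg_{D_i}(a)\qquad\text{for all }a\in A,\ i=1,2.\tag{4}$$

Prescribe the cardinalities of the predicates of $\theta$. From the histogram, compute the sum of the signs $(-1)^{|L_1\setminus L_1'|+|L_2\setminus L_2'|}$ over all worlds that have these cardinalities, have $|A|=d$, and satisfy (4).

Fix $A$ and $L_i$. Summing over all tournaments $L'$ on $A$, we have
$$\sum_{L'}(-1)^{|L_i\setminus L'|}\prod_{a\in A}X_a^{\deg_{L'}(a)-1}=\prod_{(a,b)\in L_i,\ a\ne b}(X_a-X_b).$$
The right side is the Vandermonde product up to sign. It is antisymmetric, so every monomial with two equal exponents has coefficient zero. The number of choices of $D_i$ in (4) depends only on $L_i$. The contributions therefore cancel whenever $L_i$ has two equal out-degrees.

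Otherwise the out-degrees are $1,\dots,d$. Repeatedly removing the element of largest degree shows that $L_i$ is a linear order and is the only tournament with these degrees. Then $L_i'=L_i$, the sign is positive, and $D_i$ has $\prod_{j=1}^d\binom dj$ choices. Conversely, every linear order has distinct out-degrees.

The signed sum is thus the required census entry multiplied by $\binom{2d}d\prod_{j=1}^d\binom dj^2$. ∎

To recover the histogram without varying the weights, we use a theorem of Kannan, Lenstra and Lovász (1988). Suppose the minimal integer polynomial of an algebraic number has degree at most $D$ and coefficients bounded by $H$. Then it can be computed in time $\operatorname{poly}(D,\log H)$ from $\operatorname{poly}(D,\log H)$ bits of the number.

**Lemma 9.** *The histogram is computable in polynomial time from polynomially many bits of the probability of $\forall x\,\neg A(x)$ under $p_\Phi$.*

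*Proof.* The normalization constant is
$$Z=\sum_{\mathbf c}z_{\mathbf c}\vartheta_{\mathbf c},\qquad\vartheta_{\mathbf c}=\prod_jp_j^{c_j/(2n^2)},$$
and $1\le Z\le2^{O(n^2)}$. Exactly one world with $A=\emptyset$ satisfies the hard sentences. Its weight is a known $\vartheta_{\mathbf c}$, so $b+O(n^2)$ bits of its probability give $Z$ within $2^{-b}$.

All $\vartheta_{\mathbf c}$ lie in a number field of degree at most $(2n^2)^r$. Let $\tau$ be the trace of this field over $\mathbb Q$, divided by its degree. The map $\tau$ is $\mathbb Q$-linear, and $\tau(\xi)$ is the mean of the roots of the minimal polynomial of $\xi$.

For $\mathbf c'\ne\mathbf c$, the positive number $\beta=\vartheta_{\mathbf c'}/\vartheta_{\mathbf c}$ is irrational, because its prime exponents lie in $[-\frac12,\frac12]$ and are not all zero. Let $t\ge2$ be least with $\beta^t\in\mathbb Q$. A monic rational factor of $X^t-\beta^t$ of degree $0<t'<t$ would have a constant term of modulus $\beta^{t'}$, which is irrational. Hence $X^t-\beta^t$ is irreducible and $\tau(\beta)=0$.

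Put $P=\prod_jp_j$ and $\xi_{\mathbf c}=PZ/\vartheta_{\mathbf c}$. By linearity,
$$\tau(\xi_{\mathbf c})=Pz_{\mathbf c}.$$
The number $\xi_{\mathbf c}$ is a sum of $2^{O(n^2)}$ products of powers of the $p_j$ with rational exponents in $[\frac12,\frac32]$. It is therefore an algebraic integer whose conjugates have modulus $2^{O(n^2)}$. Its degree is polynomial in $n$, so the coefficients of its minimal polynomial have polynomial length. Compute this polynomial by the cited theorem and read off $\tau(\xi_{\mathbf c})$. There are only polynomially many vectors $\mathbf c$. ∎

Combining the two lemmas gives the result of this section.

**Theorem 10.** *There is a two-variable QMLN, with fixed formulas and fixed weights, for which the following problem is $\#\mathrm P_1$-hard: given $n$ and $b$ in unary, compute the probability of $\forall x\,\neg A(x)$ over $n$ elements within $2^{-b}$. Hence two-variable QMLNs are not domain liftable unless $\#\mathrm P_1\subseteq\mathrm{FP}$.*

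## 6 Related Work

The closest work is GJK's translation, from which we keep the selector predicates and the use of one linear order to equalize numbers of extensions. Counting by repeated halving is a classical circuit technique. Encoding computations with few variables over an order is also standard; see Beame et al. (2015) and Kopczyński and Tan (2015). Buchman and Poole (2015) study which aggregators MLNs can express, with and without auxiliary predicates, while leaving a given distribution unchanged.

Our lower bounds combine several earlier ideas. Lemma 5 extends the cell decomposition for two-variable model counting (Beame et al. 2015). Its third point uses the inclusion–exclusion behind the Skolemization of Van den Broeck, Meert and Darwiche (2014), and is paired with the rank method of communication complexity. Complex MLNs are due to Kuželka (2020), who also studies joint distributions of count statistics. Parity is a known obstacle to small mixtures of product distributions (Montúfar 2013), and arity bounds from correlation with parity go back to Ajtai (1983). Lemma 4 makes these parity arguments available for every mixed prefix and every fixed nonzero weight.

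Since 2018, domain liftability of two-variable logic has been extended to counting quantifiers (Kuželka 2021), modulo counting (Sun et al. 2026) and ordered domains (Tóth et al. 2026). The counting thresholds and moduli in these results are fixed, so they do not cover maximum degrees. Bednarczyk et al. (2021) show that percentage quantifiers make two-variable satisfiability undecidable, but this does not determine the complexity of counting for a fixed sentence. Theorem 10 rests on the hardness result of Kuang et al. (2025) and on the cancellation of tournaments in Gessel's (1979) proof of the Vandermonde identity.

## 7 Discussion and Future Work

For every mixed prefix of depth $m$, an even representation of the corresponding statistic needs $m+1$ variables and auxiliary arity $m$, and one polynomial-time translation attains both bounds. At depth two, the additional variable corresponds to a real loss of tractability unless $\#\mathrm P_1\subseteq\mathrm{FP}$.

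Several questions remain. Our lower bounds concern exact representations over the same domain, and approximate ones may be cheaper. Theorem 7 leaves open whether representations of very large spread can have smaller arity. Finally, Theorem 10 does not settle the complexity of MAP inference for fixed two-variable QMLNs.
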